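\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\wb}{\bar{\boldsymbol{w}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Distributed Quantum Learning under Partial Participation: A Short Proof of the Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed quantum learning (DQL), devices train variational circuits from finitely many measurement shots, and a server averages a sample of their models. Pokharel, Shaon, Morris, and Nguyen stated a non-convex convergence bound for this procedure and derived it through six lemmas. We give a short, self-contained proof that works within a single round. It has two features: (i) the server's sampling is treated as one more step, of mean zero, so that one estimate of the spread of the local models controls both client drift and partial participation; (ii) one application of the arithmetic--geometric mean inequality produces the stated participation penalty $C\propto T^2\eta^2G^2/M$. All the explicit coefficients of the original bound are retained, and the Polyak--\L ojasiewicz condition is not needed. The proof also supplies the previously unspecified constant in $C$, for every learning rate. Two examples, separate from the proof, show why that constant cannot be universal.
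\end{abstract}

\section{Introduction}
Distributed quantum learning (DQL) applies federated averaging \cite{mcmahan} to variational quantum circuits (VQCs). Each of $U$ devices takes $T$ stochastic gradient steps with learning rate $\eta$, after which the server averages $M$ of the resulting models. Training is affected by mini-batch noise, measurement noise, the drift of the local models, and the choice of participants.

\subsection{Motivation: A Convergence Bound for DQL}
Theorem~1 of Pokharel \emph{et al.} \cite{source} collects these effects in one bound on the average squared gradient. Its derivation uses a lemma on shot noise and five optimization lemmas, the longest of which follows the local models over all rounds and splits their divergence into three parts. The participation penalty $C$ is specified only up to a proportionality constant, and the change in the objective caused by sampling is not estimated. Our aim is a complete proof of the same bound that can be checked in about a page.

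\subsection{Related Work}
\textit{1) Local SGD}: Stich \cite{stich} analyzed local stochastic gradient descent (SGD) through the average of the local models. Yu, Yang, and Zhu \cite{yu} gave a short non-convex argument of this kind, and our inequality for a local step is theirs. They assume full participation, and their drift term, of order $L^2\eta^2T^2G^2$, does not decrease with the number of devices. Haddadpour and Mahdavi \cite{hm} used bounded gradient diversity to absorb drift into a negative term of the descent inequality. We borrow this idea and their separation of drift into a gradient part and a noise part. Their Theorem~4.4 is the closest classical result, and the first three terms of the bound in \cite{source} have its form. \textit{Neither result contains the penalty $C$.}

\textit{2) Partial Participation}: Li \emph{et al.} \cite{li}, working with strongly convex losses, viewed the sampled average as an unbiased perturbation of the average over all devices. We use the same viewpoint. Non-convex analyses under other heterogeneity conditions include \cite{yang,fedvarp} and the recent work \cite{wang}, which allows more general noise and proceeds through a chain of eight preparatory lemmas. \textit{Their sampling terms are linear in $\eta$, whereas $C$ is quadratic.}

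\textit{3) Shot Noise and DQL}: The variance bound for parameter-shift gradients is due to Jose and Simeone \cite[Lemma~3.1]{jose}; we include a proof for completeness. Full participation with shot noise is studied in \cite{shaon}, and hardware-induced bias in \cite{ngo}. \textit{We know of no other proof of the bound in \cite{source}.}

\subsection{Key Contributions}
\begin{itemize}
\item We replace the five optimization lemmas of \cite{source} by one elementary estimate, used at the intermediate times of a round for drift and at its final time for sampling. There is no recursion to solve and no estimate spanning several rounds (Section~\ref{sec:model}).
\item We obtain the quadratic penalty by offsetting the sampling cost against the shot-noise term and the unused part of the descent. This takes one line, \eqref{eq:absorb}, and is the new step of the argument (Theorem~\ref{thm}).
\item We show that the constant in $C$ must in general depend on the noise ratio, and that outside our learning-rate condition it may have to grow with $U$ (Section~\ref{sec:limits}).
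\end{itemize}

\section{System Model}\label{sec:model}
\subsection{Baseline DQL Framework}
Device $u\in\{1,\dots,U\}$ has a loss $f_u:\mathbb{R}^D\to\mathbb{R}$, and the global objective is $f=\frac1U\sum_u f_u$. Round $k\in\{1,\dots,K\}$ starts from the global model $\w_k$, where $\w_1$ is fixed. Every device computes
\begin{equation}
\w_{u,k}^0=\w_k,\qquad \w_{u,k}^{t+1}=\w_{u,k}^t-\eta\,\tilde g_{u,k}^t,\qquad 0\le t<T,
\end{equation}
where $\tilde g_{u,k}^t$ estimates $g_{u,k}^t=\nabla f_u(\w_{u,k}^t)$.

Gradients are estimated by measuring an observable $Z$ with distinct eigenvalues $h_1,\dots,h_{N_z}$. Under the parameter-shift rule, each coordinate of the shot error $\xi_u$ is half the difference between the errors of two independent sample means, each based on $H_u$ independent shots. As in \cite{jose}, let $\nu_u$ be the supremum of $p(1-p)$ over all outcome probabilities $p$ of the circuit on device $u$. Put
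\begin{equation}
V=\frac1U\sum_{u=1}^U\frac{\nu_uN_zD\Tr(Z^2)}{2H_u}.
\end{equation}
We may assume $V>0$. Otherwise every outcome probability is $0$ or $1$, hence constant in the parameters by continuity, and all gradients vanish.

\subsection{Client Participation}
After the local steps, the server draws $M\le U$ devices independently and uniformly, and $\w_{k+1}$ is the average of their models. This is the unbiased sampling by which the analysis in \cite{source} models fidelity-aware selection. Write $\wb_k^t$, $g_k^t$, and $\tilde g_k^t$ for the averages of $\w_{u,k}^t$, $g_{u,k}^t$, and $\tilde g_{u,k}^t$ over all $U$ devices. Conditionally on everything before the draw,
\begin{equation}\label{eq:sampling}
\E\,\w_{k+1}=\wb_k^T,\qquad
\E\|\w_{k+1}-\wb_k^T\|^2\le\frac1{MU}\sum_u\|\w_{u,k}^T-\wb_k^T\|^2,
\end{equation}
since averaging $M$ independent draws divides the variance by $M$. We use no other property of the selection rule.

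\subsection{Convergence Analysis}
We work under the following \textbf{\textit{assumptions}}.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\nabla f_u$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.
\end{assumption}

\begin{assumption}[Local Variance]\label{a:var}
Conditionally on the past, the estimates $\tilde g_{u,k}^t$ are independent across devices, have means $g_{u,k}^t$, and satisfy
\[
\E\|\tilde g_{u,k}^t-g_{u,k}^t\|^2\le C_1\|g_{u,k}^t\|^2+\frac{\sigma^2}{B}+\operatorname{var}(\xi_u),
\]
where $B$ is the mini-batch size and $\operatorname{var}(\xi_u)=\E\|\xi_u\|^2$.
\end{assumption}

\begin{assumption}[Gradient Diversity and Second Moment]\label{a:div}
There are constants $\lambda\ge1$ and $G$ such that, at every step,
\[
\frac1U\sum_u\|g_{u,k}^t\|^2\le\lambda\|g_k^t\|^2,\qquad \E\|\tilde g_{u,k}^t\|^2\le G^2\quad\text{for all }u.
\]
\end{assumption}

All of these come from \cite{source}, where the diversity bound accompanies the notation and $G$ is used in the proof of Lemma~II.3. They ensure that the expectations below are finite.

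We also fix three \textbf{\textit{conventions}}. First, \cite{source} uses both sums and averages over devices. We use averages, as its unbiasedness statement requires, so $\lambda$ is the weighted diversity of its appendix, equal to $U$ times the unweighted ratio. Second, we average the squared gradient over the $KT$ times at which a step is taken. Third, since the bound contains a single learning rate, we take that rate to be constant; Remark~\ref{r:ext} covers varying rates.

\subsection{Lemmas}
\begin{lemma}\label{l:shot}
The shot errors satisfy $\frac1U\sum_u\operatorname{var}(\xi_u)\le V$.
\end{lemma}
\noindent\textit{Proof.} Appendix~A gives the calculation.

\medskip
Fix a round and omit its index from the local quantities. Define the spread of the local models, the mean squared local gradient, and the additive noise level by
\begin{equation}
\delta_t=\frac1U\sum_u\E\|\w_u^t-\wb^t\|^2,\qquad
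b=\frac1{TU}\sum_{t<T}\sum_u\E\|g_u^t\|^2,\qquad
s=\frac{\sigma^2}{B}+V.
\end{equation}

\begin{lemma}\label{l:spread}
We have $\delta_0=0$ and, for $1\le t\le T$,
\begin{equation}
\delta_t\le\eta^2\min\bigl\{t^2G^2,\ 2(t+C_1)Tb+2ts\bigr\}.
\end{equation}
\end{lemma}
\noindent\textit{Proof.} Appendix~B gives the calculation.

\medskip
The constant in the participation penalty is expressed through
\begin{equation}
\gamma=\lambda(1+C_1)+\frac{\sigma^2}{BV},\qquad
\theta=\lambda\Bigl[L\eta\Bigl(1+\frac{C_1}{U}\Bigr)+L^2\eta^2(T-1)(T+2C_1)\Bigr].
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{source}}, with an explicit constant]\label{thm}
Under Assumptions~\ref{a:smooth}--\ref{a:div}, for every $\eta>0$,
\begin{equation}\label{eq:main}
\frac1{KT}\sum_{k=1}^K\sum_{t=0}^{T-1}\E\|\nabla f(\wb_k^t)\|^2
\le\frac{2[f(\wb_1^0)-f^*]}{\eta KT}+\frac{L\eta\sigma^2}{UB}
+\frac{2\eta^2\sigma^2L^2(T+1)}{B}\Bigl(1+\frac1U\Bigr)+V+C,
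\end{equation}
where
\begin{equation}\label{eq:C}
C=c\,\frac{T^2\eta^2G^2}{M}.
\end{equation}
If $\theta\le1$, one can take $c=4\gamma L^2$. With no restriction on $\eta$, one can take $c=7\gamma UL^2$. Neither constant depends on $K$, $T$, $\eta$, $G$, or $M$.
\end{theorem}
\noindent\textit{Proof.} Appendix~C gives the argument.

\begin{remark}
The statement in \cite{source} does not restrict $\eta$, but its proof requires
\begin{equation}\label{eq:old}
\lambda\Bigl[L\eta\Bigl(1+\frac{C_1}{U}\Bigr)+\Bigl(1+\frac1U\Bigr)L^2\eta^2\bigl(2C_1+T(T+1)\bigr)\Bigr]\le1.
\end{equation}
This implies $\theta\le1$ whenever $C_1(T-2)\le T$, in particular whenever $C_1\le1$. For larger $C_1$, Theorem~\ref{thm} still applies, and Proposition~\ref{p:limits}(b) shows that \eqref{eq:old} alone cannot give a constant independent of $U$.
\end{remark}

\begin{remark}\label{r:ext}
For $\theta\le1$, the proof also gives \eqref{eq:main} with $C=L\eta TG^2/M$, which does not involve $\gamma$. Moreover, the one-round inequality \eqref{eq:round} and its error bound \eqref{eq:goal} hold with a separate rate $\eta_k$ in each round. Multiplying by $\eta_k$ and summing gives the $\eta_k$-weighted version of \eqref{eq:main} for any deterministic schedule.
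\end{remark}

\begin{remark}
The Polyak--\L ojasiewicz (PL) condition $\|\nabla f\|^2\ge2\mu(f-f^*)$, assumed in \cite{source}, plays no role. Omitting it is useful because a loss that is periodic in the rotation angles has a maximizer, where the PL condition fails unless the loss is constant.
\end{remark}

\section{Limits on the Participation Constant}\label{sec:limits}
The constants in Theorem~\ref{thm} involve the ratio $\sigma^2/(BV)$ and, for unrestricted rates, the number of devices. Neither dependence can be removed under the stated assumptions. The examples concern those assumptions, with $V$ serving as an upper bound on shot noise. We do not claim that they arise from circuits.

\begin{proposition}\label{p:limits}
There are instances of each of the following kinds that satisfy Assumptions~\ref{a:smooth}--\ref{a:div}, the PL condition, and \eqref{eq:old}.
\begin{enumerate}
\item[(a)] For each $0<V\le1/20$, an instance with $L=\lambda=\sigma^2/B=1$, $C_1=0$, $U=4$, and $\theta\le1$, for which \eqref{eq:main}--\eqref{eq:C} require $c\ge\frac1{256V}-\frac54$.
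\item[(b)] A family with $M=U\to\infty$ and all other parameters fixed, for which \eqref{eq:main} eventually requires $C\ge0.3$. For this family, $c$ must grow linearly in $U$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} Appendix~D gives the constructions.

\section{Conclusion}
The DQL convergence bound of \cite{source} follows from smoothness, one estimate of the spread of the local models, and the arithmetic--geometric mean inequality. The argument also explains the form of the penalty. Sampling has a cost linear in $\eta$, which can be written as a quadratic penalty because the bound already contains the shot-noise term $V$. As in \cite{source}, the analysis concerns unbiased selection. A deterministic ranking by fidelity can violate \eqref{eq:sampling} and would need a separate treatment.

\begin{thebibliography}{12}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
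\bibitem{source} A. Pokharel, S. Shaon, T. Morris, and D. C. Nguyen, ``Distributed quantum learning over near-term devices: Convergence analysis and security design,'' arXiv:2606.20606, 2026.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' arXiv:1805.09767, 2018.
\bibitem{yu} H. Yu, S. Yang, and S. Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' arXiv:1807.06629, 2018.
\bibitem{hm} F. Haddadpour and M. Mahdavi, ``On the convergence of local descent methods in federated learning,'' arXiv:1910.14425, 2019.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' arXiv:1907.02189, 2019.
\bibitem{yang} H. Yang, M. Fang, and J. Liu, ``Achieving linear speedup with partial worker participation in non-IID federated learning,'' arXiv:2101.11203, 2021.
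\bibitem{fedvarp} D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, ``FedVARP: Tackling the variance due to partial client participation in federated learning,'' arXiv:2207.14130, 2022.
\bibitem{wang} Z. Wang, K. Huang, K. H. Johansson, and S. Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.
\bibitem{jose} S. T. Jose and O. Simeone, ``Error mitigation-aided optimization of parameterized quantum circuits: Convergence analysis,'' arXiv:2209.11514, 2022.
\bibitem{shaon} S. Shaon, C. G. Brinton, and D. C. Nguyen, ``Communication-efficient quantum federated learning over large-scale wireless networks,'' arXiv:2603.01222, 2026.
\bibitem{ngo} H. M. Ngo, Q. Nguyen, W. Xing, and M. T. Thai, ``Q-ANCHOR: Federated quantum learning with ZNE-guided correction,'' arXiv:2605.30075, 2026.
\end{thebibliography}

\appendix
Parts A--C contain the entire proof of Theorem~\ref{thm}. Part D is independent of them.

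\subsection{Proof of Lemma~\ref{l:shot}}
One shot with outcome probabilities $p_j$ has variance
\[
\frac12\sum_{i\ne j}p_ip_j(h_i-h_j)^2\le2\sum_jp_j(1-p_j)h_j^2\le\nu_uN_z\Tr(Z^2),
\]
since either $N_z\ge2$ or all terms vanish. Each of the $D$ coordinates of $\xi_u$ has variance at most $\frac14\cdot\frac2{H_u}$ times this bound. Sum over coordinates and average over devices. \qed

\subsection{Proof of Lemma~\ref{l:spread}}
The mean minimizes the average squared distance, so
\[
\delta_t\le\frac1U\sum_u\E\|\w_u^t-\w_k\|^2=\frac{\eta^2}{U}\sum_u\E\Bigl\|\sum_{r<t}\tilde g_u^r\Bigr\|^2.
\]
By Cauchy--Schwarz, this is at most $\eta^2t^2G^2$. The errors $\tilde g_u^r-g_u^r$ are martingale differences and hence orthogonal, so we also have
\[
\E\Bigl\|\sum_{r<t}\tilde g_u^r\Bigr\|^2\le2t\sum_{r<t}\E\|g_u^r\|^2+2\sum_{r<t}\E\|\tilde g_u^r-g_u^r\|^2.
\]
By Assumption~\ref{a:var} and Lemma~\ref{l:shot}, the average of the right side over $u$ is at most $2tTb+2(C_1Tb+ts)$. \qed

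\subsection{Proof of Theorem~\ref{thm}}
Fix a round $k$, and put $x=L\eta$ and $\rho=x/U+x^2(T-1)$. Note that $\rho\le\theta$, $\gamma\ge1$, and
\begin{equation}\label{eq:theta}
\min\{\theta,1\}\le3\gamma xT.
\end{equation}
Indeed, \eqref{eq:theta} is clear if $xT\ge1$, and otherwise $\theta\le\lambda x(1+T+3C_1)\le3\gamma xT$.

\medskip
\noindent\textit{1) One round.}
Smoothness gives $\E\|\nabla f(\wb^t)-g^t\|^2\le L^2\delta_t$. Using smoothness again, with the identity $-2\langle p,q\rangle=\|p-q\|^2-\|p\|^2-\|q\|^2$, we get
\begin{align*}
\frac2\eta\E[f(\wb^{t+1})-f(\wb^t)]
&\le-2\E\langle\nabla f(\wb^t),g^t\rangle+x\E\|\tilde g^t\|^2\\
&\le-\E\|\nabla f(\wb^t)\|^2+\underbrace{L^2\delta_t+x\E\|\tilde g^t\|^2-\E\|g^t\|^2}_{R_t}.
\end{align*}
The server's step has conditional mean zero, so smoothness and \eqref{eq:sampling} give $\E[f(\w_{k+1})-f(\wb^T)]\le L\delta_T/(2M)$. Adding the $T+1$ steps yields
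\begin{equation}\label{eq:round}
\frac1T\sum_{t<T}\E\|\nabla f(\wb^t)\|^2\le\frac{2\E[f(\w_k)-f(\w_{k+1})]}{\eta T}+R+J,
\qquad R=\frac1T\sum_{t<T}R_t,\quad J=\frac{L\delta_T}{\eta TM}.
\end{equation}
The first term telescopes when we average over $k$. Also, $\rho\sigma^2/B$ is at most the sum of the two $\sigma^2$ terms displayed in \eqref{eq:main}. It therefore suffices to prove
\begin{equation}\label{eq:goal}
R+J\le\rho\sigma^2/B+V+C.
\end{equation}

\noindent\textit{2) Inserting the spread.}
Let $S=b/\lambda+V>0$. Averaged over $t<T$, the quantity $\E\|\tilde g^t\|^2$ is at most $b+(C_1b+s)/U$, by Jensen's inequality, Assumption~\ref{a:var}, and Lemma~\ref{l:shot}. The average of $\E\|g^t\|^2$ is at least $b/\lambda$, by Assumption~\ref{a:div}. Summing Lemma~\ref{l:spread} over $1\le t<T$ now gives
\begin{align}
R&\le x^2(T-1)\bigl[(T+2C_1)b+s\bigr]+x\Bigl[b+\frac{C_1b+s}{U}\Bigr]-\frac b\lambda\nonumber\\
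&=\rho s-(1-\theta)\frac b\lambda\ \le\ \frac{\rho\sigma^2}{B}+V-(1-\theta)S,\label{eq:R}
\end{align}
where the last step is $\rho V\le\theta V$. The same lemma at $t=T$ gives
\begin{equation}\label{eq:J}
J\le\frac{xTG^2}{M}\qquad\text{and}\qquad J\le2xT\bigl[(1+C_1)b+s\bigr]\le2\gamma xTS.
\end{equation}

\noindent\textit{3) The penalty.}
Suppose that $\theta\le1$. The arithmetic--geometric mean inequality gives $J-S\le J^2/(4S)$. By \eqref{eq:theta} and \eqref{eq:J},
\begin{equation}\label{eq:absorb}
J-(1-\theta)S=\theta J+(1-\theta)(J-S)\le\Bigl(\theta+\frac{J}{4S}\Bigr)J\le4\gamma xT\cdot\frac{xTG^2}{M}.
\end{equation}
Together with \eqref{eq:R}, this proves \eqref{eq:goal} with $c=4\gamma L^2$. Bounding the left side of \eqref{eq:absorb} by $J$ instead gives the alternative in Remark~\ref{r:ext}.

If $\theta>1$, then $1\le3\gamma xT$ by \eqref{eq:theta}. The bounds $\delta_t\le\eta^2T^2G^2$ and $\E\|\tilde g^t\|^2\le G^2$ give
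\[
R+J\le(x^2T^2+x+xT)G^2\le7\gamma x^2T^2G^2.
\]
Since $M\le U$, this proves \eqref{eq:goal} with $c=7\gamma UL^2$. This constant exceeds $4\gamma L^2$, so it is valid in both cases. \qed

\subsection{Proof of Proposition~\ref{p:limits}}
In both examples $D=1$, all devices have the same loss $f$, and $w_1=0$. Noise is drawn afresh for each device and step.

\medskip
\noindent\textit{(a)} Take $f(w)=w^2/2$, $U=4$, $M=T=1$, and $\eta=8V\le0.4$. Let the gradient noise be uniform on $\{-1,1\}$. The iterates stay in $[-1,1]$, so the assumptions hold with the stated constants and $G=2$. Here $\theta=\eta$, and the left side of \eqref{eq:old} is $\eta+\frac52\eta^2<1$. Since $\E w_{k+1}^2=(1-\eta)^2\E w_k^2+\eta^2$, we have $\E w_k^2\to\eta/(2-\eta)\ge\eta/2$. Letting $K\to\infty$ in \eqref{eq:main} gives
\[
\eta/2\le\eta/4+5\eta^2+V+4c\eta^2,
\]
which rearranges to the claim.

\medskip
\noindent\textit{(b)} Let $\varepsilon=1/100$, and define $f$ up to an additive constant by
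\[
f'(w)=\min\bigl\{w+6,\ \max\{\varepsilon,\,1-|w|,\,w-6\}\bigr\}.
\]
Then $L=1$, the minimizer is $-6$, and $f(0)-f^*\le\frac12+6\varepsilon<1$. Away from $-6$, the ratio $(f')^2/(f-f^*)$ is positive and continuous, and it tends to $2$ at $-6$ and at $\pm\infty$. Hence the PL condition holds.

Take $T=\varepsilon^{-5}$, $\eta=\varepsilon^6$, $K=1/(8\varepsilon^2)$, and $p=\varepsilon^4$. At points of $[-1,1]$, let the gradient noise be $\pm3/\eta$ with probability $p/2$ each, and zero otherwise. Elsewhere there is no noise.

A step from $[-1,1]$ lands in $[-4-\eta,4]$. A step from any other point of $[-5,4]$ moves left by $\eta\varepsilon$, and $KT\eta\varepsilon=1/8$. Averaging preserves intervals, so all models stay in $[-5,4]$, where $\varepsilon\le f'\le1$. The assumptions therefore hold with
\[
\lambda=1/\varepsilon,\qquad C_1=9\varepsilon^{-10},\qquad\sigma=0,\qquad G=1+3/\eta,\qquad V=1/10.
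\]
For $U\ge C_1$, the left side of \eqref{eq:old} is at most $2\varepsilon^5+40\varepsilon<1$.

After a nonzero noise value, a device has $|w|\ge2-\eta$ and remains outside $[-1,1]$ for the rest of the round. In each round it thus takes at most $1/p=\varepsilon T$ steps from $[-1,1]$ in expectation, so $\E\sum_{t<T}g_{u,k}^t\le2\varepsilon T$. Now $\bar w_k^t$ is $-\eta$ times the sum of the earlier averaged gradients, which are positive, plus a martingale formed by the gradient noise and the sampling errors. The variance of this martingale is at most $9pKT/U+25K/M$. As $M=U\to\infty$, it follows that
\[
\E|\bar w_k^t|\le2\varepsilon\eta KT+o(1)=\tfrac14+o(1).
\]
Since $f'(w)\ge1-|w|$ on $[-5,4]$, Jensen's inequality shows that the left side of \eqref{eq:main} is at least $9/16-o(1)$. The right side is at most $0.16+0.1+C$. Hence $C\ge0.3$ for all large $U$. \qed

\end{document}
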